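# Selection of flat minima by stochastic gradient descent on analytic landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine which points stochastic gradient descent (SGD) selects inside a compact connected set of minima of an analytic function, however singular that set is. For standard Gaussian noise and step-sizes of order $n^{-\gamma}$ with $\gamma<1/2$, the scheme performs simulated annealing on flatness, measured by the local learning coefficient. For all but finitely many $\gamma$ we identify all possible long-time behaviours, including the accumulation sets and the asymptotic laws. In particular, SGD finds the flattest points of every such set in $\mathbb R^d$, $d\ge2$, if and only if $\gamma\le 2/(d+3)$.

## 1. Introduction

In this article, we ask where SGD ends up when the objective function has a continuum of minima. Let $f:\mathbb R^d\to\mathbb R$ be real analytic and consider
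$$X_n=X_{n-1}+\gamma_n\bigl(-\nabla f(X_{n-1})+D_n\bigr),\qquad n\in\mathbb N,\tag{1.1}$$
where

- $\gamma_n=C_\gamma n^{-\gamma}$, with $C_\gamma>0$ and $\gamma\in(0,\frac12)$, are the *step-sizes*,
- $D_1,D_2,\dots$ are independent standard normal vectors, the *noise*, and
- $X_0$ is an arbitrary random vector independent of the noise.

Other constant noise levels are covered by rescaling $f$ and $C_\gamma$. We fix a non-empty compact connected set $Z$ with a bounded open neighbourhood $V$ such that $f=0$ on $Z$ and $f>0$ on $\overline V\setminus Z$. After adding a constant to $f$, this describes every compact component of the critical set that consists of local minima. We study the scheme on the event
$$\mathbb A=\{d(X_n,Z)\to0\}.$$

For quickly decreasing step-sizes, bounded trajectories converge. Tadić [Tad15] showed this for $\gamma>3/4$, and Dereich and Kassing [DK21] for $\gamma>2/3$; see also [QMM24]. The article [DK21] leaves open which properties the limit has, and singles out its flatness.

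At singular minima the Hessian does not measure flatness adequately. Let $\mu_h(dx)=e^{-2f(x)/h}\,dx$ on $V$. The *local learning coefficient* $\lambda(z)$ of $z\in Z$, also called the real log canonical threshold [Wat09], is defined by
$$\mu_h(B(z,\varepsilon))=h^{\lambda(z)+o(1)}\quad\text{as }h\downarrow0,$$
for small $\varepsilon>0$. Smaller values mean flatter minima. We write $Z_*$ for the set of minimisers of $\lambda$ on $Z$.

Several lines of work bear on the question. Large deviation theory compares different critical components under constant step-sizes [AIMM24]. Along a smooth manifold of normally non-degenerate minima, SGD has a diffusion limit [Kat91, LWA22], but there $\lambda$ is constant. Larsson [Lar26] studies Langevin dynamics along analytic zero sets and finds a pull towards the more singular strata. Wang and Zhu prove an Eyring–Kramers formula between two singular components separated by a Morse saddle [WZ26a], and study minimiser selection and annealing in singular landscapes [WZ26b]. We are not aware of an earlier classification of the behaviour of (1.1) inside a singular component.

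There is no loss barrier within $Z$. Still, to travel between two flat regions the scheme may have to pass through a narrow one, and this takes a time polynomial in $1/\gamma_n$. Thus $\log(1/\gamma_n)\sim\gamma\log n$ acts as an inverse temperature for $\lambda$. We prove a counterpart, for this mechanism, of the annealing theorems of Hajek [Haj88] and of Holley, Kusuoka and Stroock [HKS89]. The depth that can be overcome turns out to be
$$\theta=\frac1\gamma-2,\qquad\text{for which}\qquad n\gamma_n^2\asymp\gamma_n^{-\theta}.$$

We now introduce the finite landscape on which the annealing takes place.

**Definition 1.1.** Let $Q=(0,1)^d$. A *monomial cover* is a finite family $(\varphi_i)_{i\in I}$ of maps $\overline Q\to V$, analytic near $\overline Q$ and injective on $Q$, such that
$$f(\varphi_i(y))=\mathrm{const}\cdot y^{a_i},\qquad |\det D\varphi_i(y)|\asymp y^{b_i}$$
for multi-indices $a_i\neq0$ and $b_i$, and such that the *cells* $W_i=\varphi_i(Q)$ cover a neighbourhood of $Z$ up to a null set. For each $l$ with $a_{il}>0$ we define a *face* and its exponent by
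$$Z_{il}=\varphi_i(\overline Q\cap\{y_l=0\}),\qquad \lambda_{il}=\frac{b_{il}+1}{a_{il}},$$
and we put $\lambda_i=\min_l\lambda_{il}$.

Monomial covers exist by Hironaka's resolution of singularities in the form [Wat09, Theorem 2.3]: cover the preimage of $Z$ by finitely many small coordinate cubes centred on it and split them into orthants. We fix one such cover. Its faces cover $Z$. We also fix a finite union of open balls $U$ with $\bigcup_i\overline{W_i}\subset U$ and $\overline U\subset V$.

Let $[u]_i$ be the $\mu_h$-mean of $u$ over $W_i$, let $\mathcal E_h(u)=\int_U|\nabla u|^2d\mu_h$, and define the resistance
$$R_{ij}(h)=\frac1{\mu_h(W_i)}+\frac1{\mu_h(W_j)}+\sup\bigl\{([u]_i-[u]_j)^2:u\in H^1(U),\ \mathcal E_h(u)\le1\bigr\}.$$

**Proposition 1.2.** *There are numbers $\kappa_{ij}=\kappa_{ji}$ with $R_{ij}(h)=h^{-\kappa_{ij}+o(1)}$ as $h\downarrow0$. They satisfy $\kappa_{ii}=\lambda_i$, $\kappa_{ik}\le\max(\kappa_{ij},\kappa_{jk})$ and*
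$$\max(\lambda_i,\lambda_j)\le\kappa_{ij}\le\max\Bigl(\lambda_i,\lambda_j,\frac{d-1}2\Bigr).\tag{1.2}$$

We regard $\lambda_i$ as the height of the cell $i$ and $\kappa_{ij}$ as the height of the pass between $i$ and $j$.

**Definition 1.3.** An index $i$ is *stable* if $\lambda_j\ge\lambda_i$ whenever $\kappa_{ij}<\lambda_i+\theta$. A stable index generates the *trap*
$$T=\{j:\lambda_j=\lambda_i,\ \kappa_{ij}<\lambda_i+\theta\},$$
to which we attach $\lambda_T=\lambda_i$ and
$$W_T=\bigcup_{j\in T}W_j,\qquad K_T=\bigcup\bigl\{Z_{jl}:\max(\kappa_{ij},\lambda_{jl})<\lambda_T+\theta\bigr\}.$$
We call $\gamma$ *regular* if the traps and the sets $K_T$ do not change under small changes of $\theta$.

By Proposition 1.2, the traps partition the stable indices and $K_T$ does not depend on the choice of $i\in T$. All but finitely many $\gamma$ are regular. Our main result reads as follows.

**Theorem 1.4.** *Let $\gamma\in(0,\frac12)$ be regular. Up to a null set, $\mathbb A$ is the disjoint union of events $\mathbb A_T$, one for each trap $T$, with the following properties.*

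1. *$\mathbb P(\mathbb A_T)>0$.*
2. *On $\mathbb A_T$, the set of accumulation points of $(X_n)$ is almost surely $K_T$.*
3. *The total variation distance between $\mathbb P(X_n\in\cdot\mid\mathbb A_T)$ and $\mu_{\gamma_n}(\,\cdot\mid W_T)$ tends to zero.*

In particular, $(X_n)$ converges almost surely on $\mathbb A$ if and only if every $K_T$ is a point. We say that SGD *selects the flattest minima* if $d(X_n,Z_*)\to0$ in probability under $\mathbb P(\,\cdot\mid\mathbb A)$.

**Theorem 1.5.** *Let $d\ge2$.*

1. *Every $\gamma\le\frac2{d+3}$ is regular. For such $\gamma$, SGD selects the flattest minima, and the total variation distance between $\mathbb P(X_n\in\cdot\mid\mathbb A)$ and $\mu_{\gamma_n}(\,\cdot\mid V)$ tends to zero. On $\mathbb A$, almost surely, every point of $Z$ is an accumulation point.*
2. *There is $\gamma_*=\gamma_*(f,Z)\in(\frac2{d+3},\frac12]$ such that, for regular $\gamma$, SGD selects the flattest minima if $\gamma<\gamma_*$ and does not if $\gamma>\gamma_*$.*
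3. *If $\gamma$ is regular and $z$ is an isolated point of $\{z'\in Z:\lambda(z')\le\lambda(z)+\theta\}$, then $\mathbb P(X_n\to z)>0$.*
4. *For every $\gamma\in(\frac2{d+3},\frac12)$ there is a polynomial $f\ge0$, whose zero set $Z$ is a circle, for which SGD converges with positive probability to a point of $Z\setminus Z_*$.*

**Example 1.6.** Let $d=2$, $e=(1,0)$ and $f(x)=(|x|^2-1)^2|x-e|^6|x+e|^4$. Then $Z$ is the unit circle, $\lambda(e)=\frac14$, $\lambda(-e)=\frac13$, and $\lambda=\frac12$ elsewhere. By Section 5, the following holds on $\mathbb A$.

| Exponent | Behaviour of $(X_n)$ |
|---|---|
| $\frac6{13}<\gamma<\frac12$ | converges almost surely, to $e$ or to $-e$, each with positive probability |
| $\frac49<\gamma<\frac6{13}$ | converges almost surely to $e$ |
| $0<\gamma<\frac49$ | converges to $e$ in probability, but almost surely accumulates on the whole circle |

So the iterates can converge almost surely to one prescribed point of a continuum of minima although $\sum\gamma_n^2=\infty$.

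**Remark 1.7.** (1) The proofs only use that $f$ is $C^3$, subanalytic, and has a monomial cover. If $f\ge0$ is analytic, non-zero, and has an unbounded zero set, they therefore apply to each component of the zero set of $f+(|x|^2-R^2)_+^4$. A cover is obtained by resolving $f$, $|x|^2-R^2$ and $f+(|x|^2-R^2)^4$ simultaneously. This describes the trajectories that eventually stay in $B(0,R)$ and whose loss tends to zero.

(2) We do not treat the irregular exponents, critical components containing saddle points, or anisotropic or non-Gaussian noise.

Section 2 proves Proposition 1.2. Section 3 deals with the irreversibility of (1.1), which cannot be ignored over the long time spans involved. Sections 4 and 5 prove the two theorems. Throughout, $c$ and $C$ are positive constants that may change from line to line, and estimates are meant for small $h$ and $t$ and large $n$.

## 2. Proof of Proposition 1.2

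We first derive estimates on single cells. We then compare the resistance with a weighted geodesic distance whose asymptotics are known. *Definable* means globally subanalytic. Recall that a positive definable function of $t$ is asymptotic to a multiple of a power of $t$ as $t\downarrow0$ [vdDM96].

### 2.1. Estimates on the cells

**Lemma 2.1.** *Let $i\in I$.*

*(i) If an open set $O$ meets $Z_{il}$, then $W_i\cap O$ contains a compact set, depending definably on $h$, of volume at least $ch^{\lambda_{il}}$ on which $f<h$.*

*(ii) Let $s>0$. If a closed set $A$ meets no face $Z_{il}$ with $\lambda_{il}\le s$, then $\mu_h(W_i\cap A)\le Ch^s$.*

*In particular, $ch^{\lambda_i}\le\mu_h(W_i)\le h^{\lambda_i+o(1)}$ and $\lambda(z)=\min\{\lambda_{il}:z\in Z_{il}\}$.*

*Proof.* For (i), take the image of a box in which $y_l\in[ch^{1/a_{il}},2ch^{1/a_{il}}]$ and the other coordinates range over suitable fixed compact subintervals of $(0,1)$. For (ii), use $e^{-2f/h}\le C(h/f)^s$. The function $y^{b_i-sa_i}$ is integrable on $\varphi_i^{-1}(A)$, because the coordinates with $\lambda_{il}\le s$ are bounded away from zero there. ∎

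Outside the cells, $f$ is almost everywhere bounded away from zero on $V$. That region has exponentially small $\mu_h$-measure, which we absorb into other error terms.

**Lemma 2.2.** *For $u\in H^1(U)$ and $i\in I$,*
$$\int_{W_i}(u-[u]_i)^2d\mu_h\le C\log^2(1/h)\,\mathcal E_h(u),\tag{2.1}$$
$$\int_{W_i}f^2u^2\,d\mu_h\le Ch^2\Bigl(\mathcal E_h(u)+\int_{W_i}u^2d\mu_h\Bigr).\tag{2.2}$$

*Proof.* We may assume that $u$ is smooth, and we drop the index $i$. In the coordinates $x_l=-\log y_l$, the measure is comparable to the one with density
$$\exp\bigl(-\langle b+\mathbf 1,x\rangle-\mathrm{const}\cdot h^{-1}e^{-\langle a,x\rangle}\bigr)\quad\text{on }(0,\infty)^d.$$
This density is log-concave, is at most $e^{-\sum x_l}$, and has mass at least $ch^{\lambda_i}$. Hence its normalisation $\nu$ has second moment $O(\log^2(1/h))$. Every log-concave probability measure satisfies $\operatorname{Var}_\nu(v)\le C\int|x|^2d\nu\int|\nabla v|^2d\nu$ [KLS95, Bob99]. Since $x\mapsto\varphi(y)$ is Lipschitz, (2.1) follows.

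For (2.2), view $f$ and $u$ as functions of $y$ and choose $l$ with $a_l>0$. The integral of $\partial_l(y_lfu^2y^be^{-2f/h})$ over $Q$ is non-negative. Since $y_l\partial_lf=a_lf$, this gives
$$\int_Qf^2u^2y^be^{-2f/h}dy\le Ch\int_Qf|u|\,(|u|+|\partial_lu|)\,y^be^{-2f/h}dy.$$
Now apply the Cauchy–Schwarz inequality. ∎

Integrating $([u]_i-[u]_j)^2$ over $W_i\cap W_j$ and using (2.1) also shows that
$$\mu_h(W_i\cap W_j)\le C\log^2(1/h)/R_{ij}(h).\tag{2.3}$$

**Lemma 2.3.** *One has $R_{ij}(h)\le C\log^2(1/h)\,h^{-\max(\lambda_i,\lambda_j,(d-1)/2)}$. If $Z$ is not a point, then $\lambda\le(d-1)/2$ on $Z$.*

*Proof.* Let $r=\sqrt h$ and $E=\bigcup_k\overline{W_k}\cap\{f\le h\}$. Since $f\ge0$ on $V$, we have $|\nabla f|^2\le Cf$ on $\overline U$. So $f\le Ch$ on the $2r$-neighbourhood of $E$. If $Z$ is not a point, every fixed ball centred on $Z$ contains at least $c/r$ disjoint balls of radius $r$ centred on $Z$. This proves the second claim.

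Any two points of $E$ are joined in $E$ by a curve of bounded length. Indeed, $s\mapsto\varphi_k(sy)$ leads to $Z$, and $Z$ is a connected finite union of faces. So $x,x'\in E$ are joined by a chain of $O(1/r)$ points of $E$ with steps at most $r$. For a shortest such chain, the balls of radius $2r$ around its points have bounded overlap.

Let $u_x$ be the Lebesgue mean of $u$ over $B(x,r)$. The Poincaré inequality on balls and the Cauchy–Schwarz inequality give
$$(u_x-u_{x'})^2\le Cr^{1-d}\mathcal E_h(u).$$
Moreover, $\int_E(u(x)-u_x)^2dx\le Cr^2\mathcal E_h(u)$. By (2.1) and Lemma 2.1(i), some $x\in E\cap W_i$ therefore satisfies $(u_x-[u]_i)^2\le Ch^{-\lambda_i}\log^2(1/h)\mathcal E_h(u)$. The same holds for $j$. ∎

### 2.2. Random perturbations of curves

We use two results on definable families of subsets of $\mathbb R^d$.

**(V)** If the sets $A_t$ have empty interior, there is a uniformly bi-Lipschitz definable family of homeomorphisms of $\mathbb R^d$ mapping $A_t$ into the graphs of finitely many uniformly Lipschitz definable families $\xi_1\le\dots\le\xi_m:\mathbb R^{d-1}\to\mathbb R$. This is due to Valette [Val21]; see [VV21, Theorem 3.1 and the proof of Lemma 3.3].

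**(KP)** Every definable family can be partitioned into finitely many definable families in which any two points $x,x'$ of a set are joined within that set by a curve of length at most $C|x-x'|$ [KP06].

Call a definable family $g_t:\mathbb R^d\to(0,\infty)$ *admissible* if it is uniformly Lipschitz, constant outside a fixed ball, and $t^N\le g_t\le N$ for some $N\in\mathbb N$.

**Lemma 2.4.** *Given $\varepsilon>0$ and finitely many admissible families, there are random maps $\Psi_t:\mathbb R^d\to\mathbb R^d$, a number $N'$ and a definable family $w_t:\mathbb R^d\to[1,t^{-N'}]$ such that*

- *$\Psi_t$ is $t^{-\varepsilon}$-Lipschitz,*
- *$t^\varepsilon g_t\le g_t\circ\Psi_t\le t^{-\varepsilon}g_t$ for each given family,*
- *for every $x$, the random point $\Psi_t(x)$ has a density bounded by $w_t(x)$,*
- *$\int_Bw_t\,dx=O(t^{-\varepsilon})$ for every ball $B$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. It suffices to take $\varepsilon$ rational and to prove the claims with $Ct^{-4\varepsilon}$ in place of $t^{-\varepsilon}$. We omit the index $t$ and use one $N$ for all families.

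Apply (V) to the union of the boundaries of the sets $\{g<t^{k\varepsilon}\}$, $0\le k\le\lceil N/\varepsilon\rceil$. Normalised to fix the origin, the change of coordinates only affects constants. So we may assume that these boundaries lie in the graphs of $\xi_1\le\dots\le\xi_m$. Since the boundaries lie in a fixed ball, we may also assume that the $\xi_k$ are uniformly bounded and vanish outside a fixed ball.

Write $x=(x',x_d)$. The graphs cut each vertical line into closed segments and half-lines, on each of which every $g$ varies by a factor of at most $Ct^{-\varepsilon}$. This remains true when we replace $\xi_k$ by $\xi_k+kt^N$, because $g$ is Lipschitz and $g\ge t^N$. After this replacement, the functions $g(x',\xi_k(x'))$ and $\xi_{k+1}-\xi_k$ are admissible on $\mathbb R^{d-1}$. Let $\Psi'$ and $w'$ be given by the induction hypothesis.

Put $\Psi''(x)=(\Psi'(x'),\psi(x))$. Here $\psi(x',\cdot)$ is continuous, maps $\xi_k(x')$ to $\xi_k(\Psi'(x'))$, is affine between these points, and has slope one outside. All its slopes lie in $[t^\varepsilon,t^{-\varepsilon}]$. Between two graphs,
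$$\psi(x)=\xi_k(\Psi'(x'))+\tau(x)\,(\xi_{k+1}-\xi_k)(\Psi'(x')),\qquad\tau(x)=\frac{x_d-\xi_k(x')}{(\xi_{k+1}-\xi_k)(x')},$$
and $|\nabla\tau|\le C/(\xi_{k+1}-\xi_k)(x')$. Hence $\Psi''$ is $Ct^{-\varepsilon}$-Lipschitz. Comparison with an adjacent graph shows that it changes each $g$ by a factor of at most $Ct^{-3\varepsilon}$.

Finally, let $r(x)=\min(1,t^N+\min_k|x_d-\xi_k(x')|)$. With an independent variable $\sigma$, uniform on $[0,1]$, put
$$\Psi(x)=\Psi''(x)+\sigma\,r(\Psi''(x))\,e_d.$$
This last step is uniformly Lipschitz and leaves the vertical segment by at most $t^N$. It therefore changes $g$ by a factor of at most $Ct^{-\varepsilon}$. Since $r\circ\Psi''\ge t^\varepsilon r$, the density of $\Psi(x)$ is bounded by $w(x)=t^{-\varepsilon}w'(x')/r(x)$, and $\int_Bw=O(t^{-2\varepsilon}\log(1/t))$. ∎

### 2.3. Existence of the exponents

*Proof of Proposition 1.2.* It suffices to show that $\log R_{ij}(h)/\log(1/h)$ converges. The other claims then follow from Lemmas 2.1 and 2.3 and from $R_{ik}\le2R_{ij}+2R_{jk}$.

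Fix a small rational $\varepsilon>0$ and let $\Omega_t=U\cap\{f<t\}$. For $k\in\{i,j\}$, Lemma 2.1(i) gives a compact subset $A_k$ of the open set $A_k^+=W_k\cap\{f<t^{1+\varepsilon}\}$, of volume $|A_k|\ge ct^{(1+\varepsilon)\lambda_k}$. By definability, its distance to the complement of $A_k^+$ exceeds $t^{N-1}$ for some $N$.

Let $\bar f=\min(f,c_0)$ on $U$ and $\bar f=c_0$ elsewhere, where $c_0=\min_{\partial U}f$. Apply Lemma 2.4 to $t+\bar f$ and to $t^N+\min(1,d(\cdot,A_k))$. Then
$$\Psi(A_k)\subset A_k^+,\qquad\Psi(\Omega_t)\subset U\cap\{f\le2t^{1-\varepsilon}\}.$$
Round $w$ up to an integer power of $t^{-\varepsilon}$. It then takes boundedly many values, and $\int_Uw\le Ct^{-2\varepsilon}$. Define
$$D(t)=\inf_\eta\Bigl(\sqrt{w(\eta(0))}+\int_\eta\sqrt w\,ds+\sqrt{w(\eta(1))}\Bigr),$$
the infimum being over Lipschitz curves $\eta$ in $\Omega_t$ from $A_i$ to $A_j$. Such curves exist by the proof of Lemma 2.3.

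*Step 1: $D$ is comparable to a definable function.* We adapt an argument of Kurdyka and Orro [KO97]. Partition $\Omega_t$ into $M$ pieces as in (KP), on each of which $w$ is constant. Consider chains in $\Omega_t$ from $A_i$ to $A_j$ with at most $2^M$ links, each joining two points in the closure of one piece. A link costs its length times the value of $\sqrt w$ on that piece, and the endpoints cost the same as in $D$. The infimal cost $D'(t)$ is definable, and $D\le CD'$ by (KP).

Conversely, take a curve. Among the pieces it meets on its open parameter interval, choose one with the smallest $w$. Replace the part between the infimum and the supremum of the visiting times by one link; this does not increase the cost. Repeat on the two remaining open intervals, which avoid that piece. The procedure ends after at most $M$ rounds, so $D'\le D$. Consequently, for some $\beta=\beta(\varepsilon)$,
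$$D(t)^2+t^{-\lambda_i}+t^{-\lambda_j}\asymp t^{-\beta}.$$

*Step 2: upper bound.* Let $h=t^{1-\varepsilon}$, let $u$ be smooth with $\mathcal E_h(u)\le1$, and put $\bar u(x)=\mathbb E[u(\Psi(x))]$. For $x\in\Omega_t$, the density bound gives $\mathbb E|\nabla u(\Psi(x))|\le C\sqrt{w(x)}$. Hence
$$|\bar u(\eta(1))-\bar u(\eta(0))|\le Ct^{-\varepsilon}\int_\eta\sqrt w\,ds.$$
For $x\in A_k$, (2.1) gives $|\bar u(x)-[u]_k|\le C\log(1/h)\sqrt{w(x)}$. Thus $R_{ij}(t^{1-\varepsilon})\le t^{-\beta-3\varepsilon}$.

*Step 3: lower bound.* Let $h=t^{1+\varepsilon}$. For $x\in\Omega_t$, let $v(x)$ be the infimum of $\sqrt{w(\eta(0))}+\int_\eta\sqrt w\,ds$ over curves from $A_i$ to $x$, truncated at $D$. Then $v$ is locally Lipschitz with $|\nabla v|^2\le w$ almost everywhere. Moreover, $v\le\sqrt w$ on $A_i$ and $v\ge D-\sqrt w$ on $A_j$.

Multiply $v$ by a fixed Lipschitz function of $f/t$ that equals one for $f\le t/2$ and zero for $f\ge3t/4$. Since $e^{-2f/h}\le\exp(-t^{-\varepsilon})$ for $f\ge t/2$, the product $u$ satisfies $\mathcal E_h(u)\le Ct^{-2\varepsilon}$. Averaging over $A_i$ and $A_j$ and using (2.1), we get
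$$D\le[u]_j-[u]_i+t^{-2\varepsilon}\bigl(|A_i|^{-1/2}+|A_j|^{-1/2}\bigr).$$
Thus $t^{-\beta}\le t^{-5\varepsilon}R_{ij}(t^{1+\varepsilon})$.

Let $\overline\kappa$ and $\underline\kappa$ be the upper and lower limits of $\log R_{ij}(h)/\log(1/h)$. Steps 2 and 3 give $(1-\varepsilon)\overline\kappa\le(1+\varepsilon)\underline\kappa+8\varepsilon$. Now let $\varepsilon\downarrow0$. ∎

## 3. Invariant densities for frozen step-sizes

In this section and the next, $n$ is large and
$$h=\gamma_n,\qquad L=(\log n)^2,\qquad s\in[h/2,h].$$
The range of $s$ contains $\gamma_k$ for $n\le k\le2n$. Note that $e^{-L}$ decays faster than every power of $h$. We modify the transition kernel very slightly and show that its invariant density is close to $e^{-2f/s}$ and varies slowly with $s$.

### 3.1. Approximate reversibility

Let $p_s(x,\cdot)$ be the normal density with mean $x-s\nabla f(x)$ and covariance $s^2\,\mathrm{Id}$. Put $q_s=\exp(-2f/s+|\nabla f|^2/2)$. Then
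$$F_s(x,y):=q_s(x)p_s(x,y)=(2\pi s^2)^{-d/2}\exp\Bigl(-\frac{|x-y|^2}{2s^2}-\frac{H(x,y)}s\Bigr),$$
where $H(x,y)=2f(x)+\langle\nabla f(x),y-x\rangle$. For $x,y\in V$, the trapezoidal rule gives
$$|H(x,y)-H(y,x)|\le C|x-y|^3.\tag{3.1}$$
For every $z$ on the segment $[x,y]$ we have $|H(x,y)-2f(z)|\le C|x-y|$, and hence
$$c\,\mathbf 1_{\{|x-y|\le2h\}}\le h^de^{2f(z)/s}F_s(x,y)\le Ce^{-|x-y|^2/(4h^2)}.\tag{3.2}$$

For bounded $u$ on $V$, define the local variance
$$\mathcal V_s(u)=\int_{\{d(x,U)<h\}}\Bigl(\inf_{a\in\mathbb R}h^{-d}\int_{B(x,2h)}(u(y)-a)^2dy\Bigr)\mu_s(dx).$$
Let $\tilde u$ be the convolution of $u$ with a standard mollifier of radius $h$. Both $h^2|\nabla\tilde u(x)|^2$ and $h^{-d}\int_{B(x,h)}(u-\tilde u)^2$ are bounded by a constant times the above infimum. As $e^{-2f/s}$ varies by a bounded factor on these balls,
$$h^2\mathcal E_s(\tilde u)+\int_U(u-\tilde u)^2d\mu_s\le C\mathcal V_s(u).\tag{3.3}$$
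If $u_i$ denotes the $\mu_s$-mean of $\tilde u$ over $W_i$, it follows that
$$\int_{W_i}(u-u_i)^2d\mu_s\le CLh^{-2}\mathcal V_s(u),\qquad(u_i-u_j)^2\le CR_{ij}(s)h^{-2}\mathcal V_s(u).\tag{3.4}$$

On $V\times V$ define
$$G_s=F_s\mathbf 1_{\{|x-y|\le hL\}}+e^{-L},\qquad\hat q_s(x)=\int_VG_s(x,y)\,dy,\qquad P_s(x,y)=\frac{G_s(x,y)}{\hat q_s(x)},$$
and set $G_s=0$ for $y\notin V$. Gaussian tails and the positivity of $f$ near $\partial V$ give $\int|G_s-F_s|\,dy\le Ce^{-L}$ for all $x\in V$. Hence
$$\hat q_s=q_s+O(e^{-L}),\qquad\hat q_s\asymp e^{-2f/s}+e^{-L},\qquad\hat q_s(x)\,\|P_s(x,\cdot)-p_s(x,\cdot)\|_{L^1}\le Ce^{-L}.\tag{3.5}$$

Let $S_s$ and $A_s$ be the symmetric and antisymmetric parts of $G_s$. We claim that
$$|A_s|\le Ch^2L^3S_s,\qquad|\partial_sG_s|+|\partial_sS_s|\le CL^2h^{-1}S_s,\qquad|\partial_sA_s|\le ChL^5S_s.\tag{3.6}$$
For $|x-y|\le hL$ one has $|\partial_sF_s|\le Ch^{-1}(L^2+f(x)/h)F_s$. This is at most $CL^2h^{-1}G_s$, since $F_sf(x)/h\le e^{-L}$ when $f(x)>hL^2$. The claims follow from this, from (3.1), and from the identity $2A_s=F_s\,(1-e^{(H(x,y)-H(y,x))/s})$, valid in the same range.

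Write $\Delta u=u(x)-u(y)$ and $\mathcal D_s(u)=\iint S_s(\Delta u)^2$. By (3.2), $\mathcal V_s\le C\mathcal D_s$. Call $\mu_s|_{W_i}$, $i\in I$, and $e^{-L}dx|_V$ the *basic measures*. By (3.4), (3.5) and $S_s\ge e^{-L}$, every bounded $u$ that vanishes on at least half the mass of each basic measure satisfies
$$\int u^2\hat q_s\le CLh^{-2}\mathcal D_s(u).\tag{3.7}$$

### 3.2. An oscillation estimate

The point of the next bound is that its order does not depend on the barriers $\kappa_{ij}$. The proof uses truncation in the manner of Stampacchia [Sta65].

**Lemma 3.1.** *Let $J$ be antisymmetric with $|J|\le S_s$. If $g$ is bounded and $\int S_s\Delta g\,dy=\int J\,dy$ for all $x\in V$, then $\sup g-\inf g\le CL^2/h$.*

*Proof.* Let $\phi$ be monotone, $1$-Lipschitz, and constant on either side of an interval $E$. Put $u=\phi\circ g$. Testing the equation with $u$ and symmetrising gives
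$$\iint S_s|\Delta g||\Delta u|\le\iint S_s|\Delta u|.$$
On the right, the pairs with $|\Delta g|>2$ contribute at most half of the left side. The other pairs have $|\Delta u|\le2$ and contribute only if $d(g(x),E)\le2$. Since $|\Delta u|\le|\Delta g|$,
$$\mathcal D_s(\phi\circ g)\le C\int_{\{d(g,E)\le2\}}\hat q_s.\tag{3.8}$$

Let $\Sigma$ consist of one median of $g$ for each basic measure, and put $M(t)=\int_{\{d(g,\Sigma)\ge t\}}\hat q_s$. For $t>2$ and $w>0$, the function $\min((d(g,\Sigma)-t)_+,w)$ is a sum of boundedly many functions, one for each component of $\mathbb R\setminus\Sigma$. Each of them vanishes on half of every basic measure. Each is also a sum of at most two functions $\phi\circ g$ with $d(E,\Sigma)\ge t$. So (3.7) and (3.8) give
$$w^2M(t+w)\le CLh^{-2}M(t-2).$$
Taking for $w$ a large multiple of $\sqrt L/h$ yields $M(t)\le C\exp(-cth/\sqrt L)$. For $t_0=L^2/h$ it follows that
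$$M(t_0)+\int_{t_0}^\infty M(t)\,dt\le e^{-3L}.$$

Suppose that two consecutive points of $\Sigma$ are more than $2t_0+5$ apart. Let $\phi$ increase by one on the unit interval midway between them. Then (3.8) gives $\mathcal D_s(\phi\circ g)\le Ce^{-3L}$. But $\phi\circ g$ takes each of its extreme values on a set of volume at least $h^C$, so $\mathcal D_s(\phi\circ g)\ge e^{-L}h^{2C}$. This is impossible. After adding a constant to $g$, we thus have $\Sigma\subset[-t_1,t_1]$ with $t_1\le Ct_0$.

Finally, the equation says that $g(x)$ differs by at most one from its mean under the normalised kernel $S_s(x,\cdot)$. That kernel has density at most $Ch^{-d}e^L$, and $\hat q_s\ge ce^{-L}$. Therefore
$$|g(x)|\le1+t_0+t_1+Ch^{-d}e^{2L}\int_{t_0}^\infty M(t)\,dt\le Ct_0.\qquad∎$$

**Proposition 3.2.** *The kernel $P_s$ has an unnormalised invariant density $\rho_s=g_s\hat q_s$ such that, for $s,s'\in[h/2,h]$,*
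$$|g_s-1|\le hL^6,\qquad|\log\rho_s-\log\rho_{s'}|\le L^{10}|s-s'|/h.$$

*Proof.* The density $P_s$ is bounded above and away from zero, so it has an invariant density with the same properties. Normalise $g_s$ to have Lebesgue mean one. Invariance reads
$$\int S_s\Delta g_s\,dy=-\int A_s(x,y)(g_s(x)+g_s(y))\,dy.$$
By Lemma 3.1 and (3.6), the oscillation of $g_s$ is at most $ChL^5\sup g_s$. Hence it is at most $ChL^5$.

For the second claim we may assume that $\vartheta=|s-s'|/h\le L^{-2}$, so that $S_s\asymp S_{s'}$. The difference $v=g_{s'}-g_s$ has mean zero and solves $\int S_{s'}\Delta v\,dy=\int J\,dy$, where
$$-J=(S_{s'}-S_s)\Delta g_s+(A_{s'}-A_s)(g_s(x)+g_s(y))+A_{s'}(v(x)+v(y)).$$
By (3.6), $|J|\le C(\vartheta hL^7+h^2L^3\sup|v|)S_{s'}$. Lemma 3.1 gives $\sup|v|\le CL^9\vartheta$. Also $|\log\hat q_s-\log\hat q_{s'}|\le CL^2\vartheta$ by (3.6). ∎

## 4. Proof of Theorem 1.4

We cut time into windows on which the invariant density changes by a bounded factor. On one window, the scheme does not leave a trap (Section 4.1), relaxes to a mixture of traps (Section 4.2), and comes close to every point of $K_T$ (Section 4.3). Section 4.4 shows that trajectories approaching $Z$ reach the range where these estimates apply. Section 4.5 joins the windows.

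A *window* is an interval of integers $[n,n']$ with
$$n/(8L^{10})\le n'-n\le n/L^{10}.$$
A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$, uniformly in the window and in the initial laws considered. Two measures are *close* if their total variation distance is negligible.

For $n\le k\le 2n$, write $P_k,\rho_k,\mathcal V_k$ for the objects with $s=\gamma_k$. We identify densities with measures. Proposition 3.2 gives $|\log(\rho_{k+1}/\rho_k)|\le L^{10}/n$. Let $(Y_k)$ be the Markov chain on $V$ that moves from time $k-1$ to time $k$ with the kernel $P_k$. If $Y_m$ has density at most $M\rho_m$, then for $n\le m\le k\le n'$,
$$Y_k\text{ has density at most }Me^{(k-m)L^{10}/n}\rho_k\le3M\rho_k.\tag{4.1}$$
If $M\le e^{L/2}$, then (3.5) lets us couple $Y$ with the scheme (1.1), started from the same law, so that they agree up to time $n'$ outside an event of probability $Cne^{-L/2}$.

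For a trap $T$, put
$$\nu_k^T=\mu_{\gamma_k}(\,\cdot\mid W_T),\qquad\hat\nu_k^T=\rho_k(\,\cdot\mid W_T).$$
These measures are close. This follows from Proposition 3.2 and (3.5), since $|\nabla f|^2\le Cf$ on $U$ and $\mu_{\gamma_k}(f>hL)\le Ce^{-L}$. Moreover, $\hat\nu^T_k\le Ch^{-\lambda_T}\rho_k$.

Choose $\delta\in(0,\theta)$ such that the traps and the sets $K_T$ are constant on $[\theta-\delta,\theta+\delta]$. Then the following hold.

- **(a)** For each unstable $i$ there is $j$ with $\lambda_j<\lambda_i$ and $\kappa_{ij}<\lambda_i+\theta-\delta$.
- **(b)** If $i,j\in T$, then $\kappa_{ij}<\lambda_T+\theta-\delta$.
- **(c)** Every $z\in K_T$ lies in a face $Z_{jl}$ with $\max(\kappa_{ij},\lambda_{jl})<\lambda_T+\theta-\delta$ for all $i\in T$.
- **(d)** Fix $i\in T$ and let $I_T=\{j:\kappa_{ij}<\lambda_T+\theta+\delta\}$. Then $\lambda_j>\lambda_T$ for $j\in I_T\setminus T$. Also $Z_{jl}\subset K_T$ whenever $j\in I_T$ and $\lambda_{jl}<\lambda_T+\theta+\delta$.

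If $i$ and $j$ lie in different traps $T$ and $T'$, stability gives $\kappa_{ij}\ge\max(\lambda_i,\lambda_j)+\theta$. By (2.3),
$$\nu_k^T(W_{T'})\text{ is negligible.}\tag{4.2}$$

Finally, let $P_k^*(x,y)=\rho_k(y)P_k(y,x)/\rho_k(x)$ be the reversed kernel. By (3.2),
$$\int\operatorname{Var}_{P_k^*(x,\cdot)}(u)\,\rho_k(dx)\ge c\,\mathcal V_k(u).\tag{4.3}$$

### 4.1. Confinement to a trap

**Lemma 4.1.** *Let $O$ be an open neighbourhood of $K_T$, let $m\in[n,n']$, and let $Y_m$ have law $\hat\nu_m^T$. Then*
$$\mathbb P(Y_k\notin O\text{ for some }k\in[m,n'])\quad\text{and}\quad\max_{k\in[m,n']}\mathbb P(Y_k\notin W_T)$$
*are negligible.*

*Proof. Step 1: a test function.* Take $i$ as in (d) and let $\beta=\lambda_T+\theta+\delta/2$. For each $j\notin I_T$ with $\lambda_j\le\beta$, Proposition 1.2 provides a smooth function with energy at most $h^\beta$, mean one on $W_i$ and mean zero on $W_j$. Let $v$ be the minimum of these functions, truncated to $[0,1]$; if there are none, let $v=1$.

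Choose a smooth cutoff $\chi$ with compact support in $O\cap U$ that equals one near $K_T$. By (d) and Lemma 2.1(ii), $\mu_h(W_j\cap\{\chi\ne1\})\le Ch^\beta$ for $j\in I_T$. Cells with $\lambda_j>\beta$ have mass at most $Ch^\beta$. With (2.1), we find that $u^\circ=\chi v$ satisfies
$$\mathcal E_h(u^\circ)+\int_{W_i}(1-u^\circ)^2d\mu_h+\sum_{j\notin I_T}\int_{W_j}(u^\circ)^2d\mu_h\le CLh^\beta.$$
By (b) and (2.1), the mean of $(1-u^\circ)^2$ over $W_T$ is negligible.

Choose an interval in $[\frac13,\frac23]$ of length $c$ and at distance at least $c$ from all the means $[u^\circ]_j$. Compose $u^\circ$ with the function that is zero to its left, one to its right, and affine on it. Call the result $u$, and put $\varepsilon=h^{\lambda_T+\theta+\delta/3}$. Then $u=0$ outside $O$, and $\hat\nu_m^T(u\ne1)$ is negligible. By (2.1) and Chebyshev's inequality,
$$\mathcal E_h(u)\le\varepsilon,\qquad\rho_k(0<u<1)\le\varepsilon,\qquad\sum_{j\notin I_T}\rho_k(W_j\cap\{u>0\})\le\varepsilon.\tag{4.4}$$

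Integrating $|\nabla u|^2$ along segments and using (3.2) gives $\mathcal D_h(u)\le Ch^2\varepsilon$. Unless one of the two points lies in $\{0<u<1\}$, we have $|\Delta u|=(\Delta u)^2$. The Cauchy–Schwarz inequality therefore gives
$$\iint S_h|\Delta u|\le\mathcal D_h(u)+C\sqrt{\varepsilon\mathcal D_h(u)}\le Ch\varepsilon.\tag{4.5}$$

*Step 2: a crossing estimate.* We use a discrete form of the forward–backward decomposition of Lyons and Zheng [LZ88]. Let $\mathbf Q$ be the finite path measure with initial measure $\rho_m$ and kernels $P_k$. Let $\mathbf Q^*$ be the one with terminal measure $\rho_{n'}$ and backward kernels $P_k^*$. Then
$$\frac{d\mathbf Q}{d\mathbf Q^*}=\prod_{k=m+1}^{n'}\frac{\rho_{k-1}}{\rho_k}(Y_{k-1})\in\bigl[\tfrac13,3\bigr].$$
Under either measure, $(Y_{k-1},Y_k)$ has density at most $CS_h$.

The variables $\zeta_k=u(Y_k)-P_ku(Y_{k-1})$ are martingale differences under $\mathbf Q$. The variables $\zeta_k^*=u(Y_{k-1})-P_k^*u(Y_k)$ are backward martingale differences under $\mathbf Q^*$. For $m<l\le n'$,
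$$\begin{aligned}2(u(Y_l)-u(Y_m))={}&\sum_{k=m+1}^l(\zeta_k-\zeta_k^*)+(P_{m+1}u-u)(Y_m)-(P_l^*u-u)(Y_l)\\&+\sum_{k=m+1}^{l-1}(P_{k+1}-P_k^*)u(Y_k).\end{aligned}$$
Each martingale difference and each boundary term has second moment at most $C\mathcal D_h(u)$. By Proposition 3.2 and (3.6), $|P_{k+1}-P_k^*|\le ChL^6P_k$ pointwise. Both kernels preserve constants, so (4.5) shows that each term of the last sum has first moment at most $CL^6h^2\varepsilon$.

Apply Doob's inequality to the martingales, a union bound to the boundary terms, and Markov's inequality to the last sum. This yields
$$\mathbf Q\Bigl(\max_l|u(Y_l)-u(Y_m)|\ge1\Bigr)\le CL^6nh^2\varepsilon\le CL^6h^{\lambda_T+\delta/3}.$$
The law of $Y$ is at most $Ch^{-\lambda_T}\mathbf Q$. So, outside an event of negligible probability, $u(Y_k)>0$ for all $k$. This proves the first claim. The second follows from (4.1), because $h^{-\lambda_T}\rho_k(\{u>0\}\setminus W_T)$ is negligible by (d) and (4.4). ∎

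### 4.2. Relaxation to a mixture of traps

We use entropy dissipation, as Miclo [Mic92] did for classical annealing.

**Lemma 4.2.** *If $Y_n$ has density at most $e^{L/2}\rho_n$, then the law of $Y_{n'}$ is close to a convex combination of the measures $\nu_{n'}^T$.*

*Proof.* Let $v_k$ be the density of $Y_{k-1}$ with respect to $\rho_k$. Then $Y_k$ has density $P_k^*v_k$ with respect to $\rho_k$. Its relative entropy $H_k$ lies in $[-C,L]$ by (4.1). For any probability measure $P$ and $v\ge0$,
$$P(v\log v)-Pv\log Pv\ge P\bigl[(\sqrt v-\sqrt{Pv})^2\bigr]\ge\operatorname{Var}_P(\sqrt v).$$
With (4.3), this gives $H_k\le H_{k-1}+L^{10}/n-c\mathcal V_k(\sqrt{v_k})$. Hence $\sum_k\mathcal V_k(\sqrt{v_k})\le CL$. Among the last $\lceil nh^{\delta/4}\rceil$ indices of the window there is thus a $k$ for which $u=\sqrt{v_k}$ satisfies $\mathcal V_k(u)\le h^{2+\theta-\delta/3}$.

Write $\mu=\mu_{\gamma_k}$. By (3.4) and $\int u^2d\mu\le C$,
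$$\int_{W_i}(u-u_i)^2d\mu\le h^{\theta-\delta/2},\qquad(u_i-u_j)^2\le h^{\theta-\delta/2-\kappa_{ij}},\qquad u_i^2\mu(W_i)\le C.$$
If $i$ is unstable and $j$ is as in (a), then
$$u_i^2\mu(W_i)\le C\frac{\mu(W_i)}{\mu(W_j)}+2(u_i-u_j)^2\mu(W_i)$$
is negligible. If $i,j\in T$, then $(u_i-u_j)^2\mu(W_T)$ is negligible by (b).

For each trap, let $u_T=u_i$ for one $i\in T$. Overlaps of different traps contribute negligibly by (4.2). So does the term $e^{-L}$ in (3.5), because $u^2\le3e^{L/2}$. Hence $u-\sum_Tu_T\mathbf 1_{W_T}$ is negligible in $L^2(\rho_k)$. Squaring shows that the law of $Y_{k-1}$ is close to a convex combination of the $\hat\nu_k^T$, and thus of the $\hat\nu_{k-1}^T$.

It remains to run the chain from $\hat\nu_{k-1}^T$ up to time $n'$. Since $(n'-k+1)L^{10}/n$ is negligible, (4.1) bounds the resulting density by $(1+\varepsilon')\rho_{n'}/\rho_{n'}(W_T)$ with negligible $\varepsilon'$. By Lemma 4.1, its mass outside $W_T$ is negligible. It is therefore close to $\hat\nu^T_{n'}$. ∎

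### 4.3. Exploration of a trap

**Lemma 4.3.** *Let $B$ be an open ball centred on $K_T$ and let $Y_n$ have law $\hat\nu_n^T$. The probability that $Y$ avoids $B$ throughout the window is negligible.*

*Proof.* Kill the chain in $B$. Let $v_k$ be the density, with respect to $\rho_k$, of the killed chain at time $k-1$. It vanishes on $B$ and is at most $Ch^{-\lambda_T}$. By (4.3),
$$\int v_{k+1}^2\rho_{k+1}\le e^{L^{10}/n}\Bigl(\int v_k^2\rho_k-c\mathcal V_k(v_k)\Bigr).$$
Hence $\sum_k\mathcal V_k(v_k)\le Ch^{-\lambda_T}$. For some $k$, the function $u=v_k$ therefore satisfies $\mathcal V_k(u)\le h^{2+\theta-\lambda_T+o(1)}$.

Take a face $Z_{jl}$ through the centre of $B$ as in (c). By Lemma 2.1(i), $\mu_{\gamma_k}(W_j\cap B)\ge ch^{\lambda_{jl}}$. Since $u=0$ on $B$, (3.4) shows that $u_j^2$ and all $(u_i-u_j)^2$ with $i\in T$ are at most $h^{\delta-2\lambda_T+o(1)}$. Using (3.4) once more,
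$$\int_{W_T}u\,\rho_k\le h^{\delta/2+o(1)}+h^{\theta/2+o(1)}.$$
This is the probability of being alive and in $W_T$ at time $k-1$. By Lemma 4.1, $\mathbb P(Y_{k-1}\notin W_T)$ is negligible as well. ∎

We now return to the original scheme.

**Proposition 4.4.** *Let $[n,n']$ be a window.*

*(i) If $X_n$ takes values in $V$ and has density at most $e^{L/3}e^{-2f/h}$, then the law of $X_{n'}$ is close to a convex combination of the $\nu_{n'}^T$.*

*(ii) If $X_n$ has law $\nu_n^T$, then the law of $X_{n'}$ is close to $\nu_{n'}^T$. For fixed $O$ and $B$ as above, the scheme stays in $O$ and visits $B$ during the window, outside an event of negligible probability.*

*Proof.* Couple $X$ with $Y$ and apply Lemmas 4.1 to 4.3. In (ii), Lemma 4.1 and (4.2) force the weights of all other traps to be negligible. ∎

### 4.4. Descent to the noise level

Fix an open neighbourhood $U_0\subset U$ of $Z$ that is covered by the cells up to a null set.

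**Lemma 4.5.** *Let $n$ be large and $X_n=x\in U_0$. With probability at least $1-1/n$, there is $k\in[n,2n]$ with $X_k\notin U_0$ or $f(X_k)\le h\log n$.*

*Proof.* Let $h\log n\le\ell\le\sup_Vf$ and $E=U_0\cap\{f>\ell\}$. Let $w$ be bounded and vanish outside $E$. By (2.2) and (3.3),
$$\int f^2w^2d\mu_s\le C\mathcal V_s(w)+Ch^2\int w^2d\mu_s.$$
By (3.1) and the boundedness of $V$, for $y\in V$,
$$\int_VF_s(x,y)\,dx\le q_s(y)\int_Vp_s(y,x)e^{C|x-y|^3/h}dx\le(1+Ch^2)q_s(y).$$
Together with the lower bound in (3.2), these estimates give
$$\int_V(p_sw)^2q_s=\int_V\bigl(p_s(w^2)-\operatorname{Var}_{p_s(x,\cdot)}(w)\bigr)q_s\le\int(1+Ch^2-cf^2)\,w^2q_s.$$
Since $nh^2\ge c$, we have $q_{\gamma_k}\le e^{Chf}q_{\gamma_{k+1}}$ for $n\le k\le2n$. Since $f\ge h\log n$ on $E$, the term $-cf^2$ dominates, and
$$\int_V(p_{\gamma_k}w)^2q_{\gamma_k}\le e^{-c\ell^2}\int w^2q_{\gamma_{k+1}}.$$

Iterate this for the probabilities of remaining in $E$, and bound the first step by (3.2). If $X_m\in U_0$, $f(X_m)\le2\ell$ and $n\le m<m+N<2n$, we obtain
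$$\mathbb P(X_{m+1},\dots,X_{m+N}\in E\mid X_m)\le Ch^{-d}\exp(8\ell/h-cN\ell^2).$$
For $N=\lceil C_1/(h\ell)\rceil$ with $C_1$ large, this is at most $n^{-2}$. Apply the bound successively, by the strong Markov property, to the $O(\log n)$ levels $\ell=2^jh\log n$ in decreasing order. The total number of steps is $O(1/(h^2\log n))=o(n)$. ∎

### 4.5. Proof of Theorem 1.4

Fix a large integer $n_1$ and put $n_{r+1}=n_r+\lceil n_r/(4(\log n_r)^{20})\rceil$. Every sequence of order $n_r^{-c}$ is summable. Define the disjoint events
$$\mathbb A_T=\mathbb A\cap\Bigl\{X_{n_r}\in W_T\setminus\bigcup_{T'\ne T}W_{T'}\text{ for all large }r\Bigr\}.$$

*Step 1: a corrected process.* Start a process $X^T$ at some time $n_{r_0}$ with law $\nu^T_{n_{r_0}}$. Let it follow (1.1), but at each time $n_r$ correct its law to $\nu^T_{n_r}$ by a maximal coupling. By Proposition 4.4(ii), the probability that any correction takes place tends to zero as $r_0\to\infty$.

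Apply the Borel–Cantelli lemma with Proposition 4.4(ii), for countably many $O$ and $B$, and with (4.2). Almost surely, $X^T$ has accumulation set $K_T$ and satisfies the conditions defining $\mathbb A_T$. Moreover, the total variation distance between the law of $X_k^T$ and $\nu_k^T$ tends to zero along all $k$. To see this, use the window $[n_r,k]$ when $n_{r+1}\le k<n_{r+2}$.

*Step 2: positivity.* The density of $X_{n_{r_0}}$ is bounded away from zero on $V$, so its law dominates a positive multiple of $\nu^T_{n_{r_0}}$. For large $r_0$, Step 1 and the Markov property give $\mathbb P(\mathbb A_T)>0$.

*Step 3: entrance into a trap.* Let
$$\tau_m=\inf\{k\ge m:X_k\in U_0,\ f(X_k)\le2\gamma_k\log k\}.$$
By Lemma 4.5, $\mathbb P(\tau_m=\infty,\ X_k\in U_0\text{ for all }k\ge n)\le1/n$ for large $n\ge m$. So $\tau_m<\infty$ almost surely on $\mathbb A$.

Condition on $\{\tau_m=n-1\}$. Then $X_n\notin V$ has negligible probability, and by (3.2) the density of $X_n$ on $V$ is at most $n^Ce^{-2f/h}$. Choose $r_0$ such that $[n,n_{r_0}]$ is a window, and apply Proposition 4.4(i) and Step 1.

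On an extended probability space, we obtain a random trap $T_m$, defined on $\{\tau_m<\infty\}$, and a process which, given $\tau_m$ and $T_m=T$, has the law of $X^T$. This process agrees with $X$ from time $n_{r_0}$ on, except on a part of $\{\tau_m<\infty\}$ of probability $\eta_m$, where $\eta_m\to0$.

In particular, the events $\mathbb A_T$ and $\{\tau_m<\infty,T_m=T\}$ differ by a set of probability at most $\eta_m$. Letting $m\to\infty$ shows that the $\mathbb A_T$ exhaust $\mathbb A$ up to a null set and that the accumulation set on $\mathbb A_T$ is $K_T$. Finally, Step 1 and dominated convergence give
$$\limsup_{k\to\infty}\bigl\|\mathbb P(X_k\in\cdot\,,\mathbb A_T)-\mathbb P(\mathbb A_T)\nu_k^T\bigr\|_{\mathrm{TV}}\le C\eta_m$$
for every large $m$. This proves the last assertion. ∎

## 5. Proof of Theorem 1.5

**Part 1.** The condition $\gamma\le2/(d+3)$ means that $\theta\ge(d-1)/2$. Let $\lambda_*=\min_i\lambda_i>0$. All $\theta'$ near $\theta$ satisfy $\lambda_*+\theta'>(d-1)/2$. For these $\theta'$, (1.2) shows that the only trap is $T=\{i:\lambda_i=\lambda_*\}$.

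If $Z$ is not a point, Lemmas 2.1 and 2.3 show that every point of $Z$ lies in a face with exponent at most $(d-1)/2$. In either case $K_T=Z$, so $\gamma$ is regular. By Lemma 2.1, $\mu_h(W_T)/\mu_h(V)\to1$, and $\mu_h(\,\cdot\mid V)$ concentrates on $Z_*$. Now apply Theorem 1.4.

**Part 2.** Call a trap *bad* if $\mu_h(\,\cdot\mid W_T)$ does not concentrate on $Z_*$ as $h\downarrow0$. It is equivalent to test this along $h=\gamma_n$, since $1/\gamma_{n+1}-1/\gamma_n\to0$. By Theorem 1.4, for regular $\gamma$ selection fails exactly when there is a bad trap.

If $\theta'<\theta$, every trap $T$ for $\theta$ is a union of traps $T'$ for $\theta'$, and $\mu_h(\,\cdot\mid W_T)\le\sum_{T'}\mu_h(\,\cdot\mid W_{T'})$. So a bad trap for $\theta$ yields one for every smaller $\theta'$. Let $\theta_*$ be the supremum of the values admitting a bad trap, or zero if there are none. The proof of Part 1 gives $\theta_*<(d-1)/2$. Put $\gamma_*=1/(2+\theta_*)$.

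**Part 3.** Let $\beta=\lambda(z)+\theta$. Take a closed ball $B$ around $z$ that contains no other point of $\{\lambda\le\beta\}$, and a smooth cutoff $\chi$ supported in $B$ that equals one near $z$. A face with exponent at most $\beta$ is a connected subset of $\{\lambda\le\beta\}$. If it meets $B$, it therefore equals $\{z\}$. Lemma 2.1(ii) gives $\mathcal E_h(\chi)\le Ch^\beta$.

Choose a face $Z_{il}\ni z$ with $\lambda_{il}=\lambda(z)$. All faces of a cell $j$ contain $\varphi_j(0)$. Hence $\varphi_i(0)=z$, $\lambda_i=\lambda(z)$ and $[\chi]_i\to1$.

If $\kappa_{ij}<\beta$, then $[\chi]_j\to1$ too, and $\lambda_j<\beta$. By Lemma 2.1(ii), some face of $j$ with exponent at most $\beta$ meets $B$, so $\varphi_j(0)=z$. Consequently $\lambda_j\ge\lambda(z)$, and all faces of $j$ with exponent below $\beta$ equal $\{z\}$. Thus $i$ is stable and its trap has $K_T=\{z\}$. Theorem 1.4 gives the claim.

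**Part 4 and Example 1.6.** Let $e=(1,0,\dots,0)$ and
$$f(x)=\bigl((x_1^2+x_2^2-1)^2+x_3^2+\dots+x_d^2\bigr)\,|x-e|^{2k_+}|x+e|^{2k_-}.$$
Put $\lambda_\pm=d/(2k_\pm+2)$ and $\lambda_0=(d-1)/2$, and choose the integers $k_\pm$ so that $\lambda_+<\lambda_-<\lambda_0$.

Blow up the points $\pm e$ and then the strict transform of the circle. Along the divisors over $\pm e$, the function and the Jacobian vanish to orders $2k_\pm+2$ and $d-1$. Along the divisor over the circle, the orders are $2$ and $d-2$. We obtain a monomial cover whose faces have exponents $\lambda_+$, $\lambda_-$ or $\lambda_0$. The faces with exponent $\lambda_\pm$ equal $\{\pm e\}$, so no cell has faces of both kinds. In particular, $Z_*=\{e\}$.

We compute the passes.

- Let $\lambda_i=\lambda_j=\lambda_\pm$ and $r=h^{1/(2k_\pm+2)}$. Each of the two cells fills a fixed fraction of $B(\pm e,r)$, and $f\le Ch$ on that ball. The Poincaré inequality on the ball and (2.1) give $\kappa_{ij}=\lambda_\pm$.
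- Let $\lambda_i=\lambda_+$ and $\lambda_j=\lambda_-$. A fixed smooth function equal to one near $e$ and zero near $-e$ has energy at most $h^{\lambda_0+o(1)}$, and its two means tend to one and zero. With (1.2), $\kappa_{ij}=\lambda_0$.
- If one of the cells has height $\lambda_0$, then $\kappa_{ij}=\lambda_0$ by (1.2).

Hence there are three regimes, each consisting of regular exponents.

- For $\theta<\lambda_0-\lambda_-$, there are two traps, with accumulation sets $\{e\}$ and $\{-e\}$.
- For $\lambda_0-\lambda_-<\theta<\lambda_0-\lambda_+$, there is one trap, with accumulation set $\{e\}$.
- For $\theta>\lambda_0-\lambda_+$, there is one trap. Its accumulation set is $Z$, and its law concentrates at $e$.

If $\gamma>2/(d+3)$, then $\theta<\lambda_0$, and the first regime applies once $k_-$ is large. This proves Part 4. For $d=2$, $k_+=3$ and $k_-=2$, the two thresholds are $\theta=\frac16$ and $\theta=\frac14$. They correspond to $\gamma=\frac6{13}$ and $\gamma=\frac49$, which gives Example 1.6. ∎
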